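# On the Approximate Capacity of Multi-Type Ligand-Receptor Channels with Arbitrary Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the capacity of a ligand-receptor channel with $m$ molecule types depends on which types block which receptors. We use the memoryless binomial model without environment noise, with arbitrary colony sizes and blocking ratios. The total concentration is either unlimited or bounded by a pooled budget with which each type, sent alone, binds at least one receptor on average. We show that the capacity is within universal constant factors of the logarithm of the number of integer occupancy patterns that pass a spectral radius test.

With one receptor per type, unlimited concentration, and all nonzero blocking ratios at least $\beta\ge1$, the capacity is within a factor $1+O(\beta^{-1/2})$ of the logarithm of the number of acyclic vertex sets of the blocking graph. It is NP-hard to approximate within $m^{1-\epsilon}$. If each type in this graph model has its own transmitter, the total capacity is instead given, up to constant factors, by a mean-field entropy of the graph. Finally, with unlimited concentration, the largest factor that transmitter cooperation can gain, over all colony sizes and blocking ratios, is of order $\log m$.

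## I. Introduction

In molecular communication with ligand-receptors, the receiver observes how many of its receptors are bound. For one molecule type at steady state this gives a binomial channel, whose capacity is known asymptotically as the number of receptors grows [2], [3]. Several types, each with its own colony of receptors, give parallel binomial channels, provided that the types do not interact.

Aminian, Farahnak Ghazani, Mirmohseni, Nasiri Kenari and Fekri [1] removed this proviso. In their model, a molecule can *block* a receptor of another type, occupying it without producing a signal. They derived the binding probabilities for any number of types. For two types, they computed the point-to-point and total multiple-access capacities numerically and gave inner bounds on the capacity region.

Related forms of crosstalk have been studied since. Mutual information between locks and keys with off-target binding is considered in [4], the accuracy of concentration estimates in [5], and a Fisher information approximation of capacity for cross-reactive receptors in [6]. Independent sets determine the capacity of a different, deterministic channel in [7]. We know of no result that determines even the order of the capacity of the model in [1] for a general blocking pattern.

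With many types, the pattern matters. A colony that is open for one message may be almost entirely blocked for another, so asymptotics for a fixed number of large colonies do not apply. The output alphabet is exponentially large in $m$. Bounding the colonies one at a time can lose an unbounded factor, as we show in Section VI. We therefore ask: *how much capacity survives a given pattern of blocking, and how much of it requires the types to be sent cooperatively?*

We obtain the following results, all for zero environment noise.

- **Point-to-Point Communication:** For every blocking matrix and all colony sizes, the capacity is of order $\log|\mathcal L|$, where $\mathcal L$ is an explicit set of integer vectors (Theorem 1). The concentration budget is pooled and must let each type alone bind one receptor on average. The constants do not depend on any parameter.
- **Strong Blocking:** With one receptor per type, unlimited concentration, and nonzero ratios at least $\beta\geq 1$, the set $\mathcal L$ consists of the acyclic sets of the blocking graph. The ratio of the capacity to $\log|\mathcal L|$ then tends to one as $\beta\to\infty$, uniformly over all graphs (Theorem 2). Approximating the capacity is NP-hard (Corollary 1).
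- **Multiple-Access Communication:** In the same graph model, we determine the total capacity of independent transmitters up to constant factors (Theorem 3). With unlimited concentration, cooperation gains at most a factor $O(\log(m+1))$ for any colony sizes and ratios, and random graphs attain this order (Theorem 4).

The main new tool is an entropy bound for mixtures of product distributions (Lemma 2). Several other ingredients are borrowed. The spectral radius test is the feasibility test of wireless power control [8]. Sampling a set and deleting its overloaded elements is the basic step of contention resolution [9]. Mixing sequential predictors is standard in universal coding [10]. Reductions from independent sets have been used for sum-rate maximization [11], and our exponential clocks adapt the random-order proof of the Caro–Wei bound [12].

Logarithms are natural unless a base is shown. Sections II and III give the point-to-point model and its capacity, and Sections IV and V treat multiple access. Section VI contains examples and Section VII concludes. Proofs are in the appendices.

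## II. Point-to-Point System Model

There are $m$ molecule types, and colony $i$ has $r_i\ge1$ receptors for type $i$. As in [1], there is no intersymbol interference or attenuation. Let $\gamma_i,\kappa_i$ be the association and dissociation rates of type $i$. Let $\gamma_i^{Block,j},\kappa_i^{Block,j}$ be the rates at which type $j$ blocks and unblocks a receptor of colony $i$.

If type $i$ has concentration $A_i$, its normalized input is $x_i=\gamma_iA_i/\kappa_i$. The *blocking matrix* $B$ has entries
$$b_{ij}=\frac{\gamma_i^{Block,j}/\kappa_i^{Block,j}}{\gamma_j/\kappa_j}\ge0\quad(i\ne j),\qquad b_{ii}=0 .$$
It need not be symmetric. The low and high blocking settings of [1] have $b_{ij}=0.5$ and $b_{ij}=12.5$. The binding probabilities of [1] become
$$p_i(x)=\frac{x_i}{z_i(x)},\qquad z_i(x)=1+x_i+(Bx)_i. \tag{1}$$
Given the input $X=x$, the outputs $Y_i\sim\mathrm{Binomial}(r_i,p_i(x))$ are independent.

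We impose a pooled budget $\sum_iA_i\le A_s$. With $c_i=\kappa_i/(\gamma_iA_s)$, an input $x\ge0$ is *admissible* if $c^Tx\le1$. The capacity is
$$C=\sup I(X;Y),$$
taken over distributions on admissible inputs.

The case $c=0$ means unlimited concentration. In [1] the budget is split equally among the types. Our upper bounds apply to that constraint too, and the case $c=0$ is its limit as $A_s\to\infty$.

Type $i$, given the whole budget, binds $r_i/(1+c_i)$ receptors on average. We assume throughout that
$$\bar y_i:=\left\lfloor \frac{r_i}{1+c_i}\right\rfloor\ge1,\qquad i=1,\dots,m. \tag{2}$$
This is automatic when $c=0$.

### A. Feasible Occupancy Patterns

The budget acts as additional blocking. Put $W_{ij}=b_{ij}+c_j$ for $i\neq j$ and $W_{ii}=0$. Let $\mathcal Q=\prod_i\{0,\dots,\bar y_i\}$, and let $\rho$ denote the spectral radius. The set of *feasible patterns* is
$$\mathcal L=\Big\{y\in\mathcal Q:\ \rho\big(W\,\mathrm{diag}(y_1/r_1,\dots,y_m/r_m)\big)<1\Big\}. \tag{3}$$
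It is *down-closed*: if $y\in\mathcal L$ and $y'\in\mathcal Q$ satisfies $y'\le y$, then $y'\in\mathcal L$. The next lemma links this set to the channel.

**Lemma 1.**

*(a) If $p\ge0$ and $\rho\big(\mathrm{diag}(p)(I+B+\mathbf 1c^T)\big)<1$, then $p=p(x)$ for an admissible $x$. This holds in particular if $0\le p_i\le y_i/(2r_i)$ for all $i$ and some $y\in\mathcal L$.*

*(b) For admissible $x$, put $a_{ij}(x)=W_{ij}z_j(x)/(r_jz_i(x))$. Then $\sum_ja_{ij}(x)\,\mathbb E[Y_j|X=x]\le1$ for all $i$. Moreover, if $y\in\mathcal Q$ and $\sum_ja_{ij}(x)y_j<1$ for all $i\in\operatorname{supp}y$, then $y\in\mathcal L$.*

The proof is in Appendix A.

## III. Point-to-Point Capacity Analysis

**Theorem 1.** *For every $m$, every blocking matrix, and all colony sizes and budgets satisfying (2),*
$$\frac1{26}\log|\mathcal L|\ \le\ C\ \le\ 63\log|\mathcal L|. \tag{4}$$

The theorem follows from Lemmas 3 and 4 below. We have not optimized the constants. Some assumption like (2) is needed, since a very small budget gives $\mathcal L=\{0\}$ while $C>0$.

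### A. Capacity Upper Bound

The output need not be a feasible pattern. In a large system it typically violates feasibility in many places. By Lemma 1(b), however, a random subsample of the colonies becomes feasible after its overloaded colonies are deleted. The difficulty is that the deleted colonies might be the most informative ones. The following lemma shows that they cannot carry almost all of the entropy.

**Lemma 2.** *Let $Z=(Z_1,\dots,Z_m)$ take values in a finite box $\mathcal Q=\prod_i\{0,\dots,\bar y_i\}$, with coordinates that are conditionally independent given $X$. Let $\mathcal L\subseteq\mathcal Q$ be down-closed and let $0<\theta\le1$. Suppose there are measurable functions $a_{ij}(x)\ge0$, with $a_{ii}=0$, such that for every $x$:*

1. *$\sum_ja_{ij}(x)\,\mathbb E[Z_j|X=x]\le\theta$ for all $i$;*
2. *every $y\in\mathcal Q$ with $\sum_ja_{ij}(x)y_j<1$ for all $i\in\operatorname{supp}y$ belongs to $\mathcal L$.*

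*Then*
$$\mathbb E\sum_i\log(1+Z_i)\le4\log|\mathcal L|,\qquad H(Z)\le\big(1+50\sqrt\theta\big)\log|\mathcal L|. \tag{5}$$

The proof, in Appendix B, splits the coordinates into random groups of decreasing size. Each coordinate is predicted from the first group that does not overload it. Applying the lemma to the outputs, clipped to $\mathcal Q$, gives the converse.

**Lemma 3.** *Under (2), every distribution on admissible inputs satisfies $H(Y)\le63\log|\mathcal L|$.*

The proof is in Appendix C.

### B. Capacity Lower Bound

Define
$$\mathcal F=\mathcal L\cap\{0,1\}^m,\qquad V=\max_{y\in\mathcal L}\sum_i\log(1+y_i).$$
These correspond to two ways of signaling. In *type signaling*, the transmitter chooses a set in $\mathcal F$ and gives each chosen colony a mean occupancy of $1/2$. In *level signaling*, it fixes a set of types and varies their binding probabilities independently.

**Lemma 4.** *Under (2), type signaling achieves the rate $\frac16\log|\mathcal F|$ and level signaling achieves the rate $V/10$. Moreover,*
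$$\log|\mathcal L|\le\log|\mathcal F|+2V. \tag{6}$$

The proof is in Appendix D. The lemma gives $\log|\mathcal L|\le6C+20C$, which completes Theorem 1. It also shows that the better of the two schemes always achieves a universal fraction of the capacity.

### C. Strong Blocking

The *blocking graph* $G$ has an arc $j\to i$ whenever $b_{ij}>0$. By the *graph model with strength $\beta\ge1$* we mean that $r_i=1$ for all $i$, that $c=0$, and that every nonzero $b_{ij}$ is at least $\beta$.

Let $\mathrm{ac}(G)$ be the number of vertex sets, including the empty set, that induce no directed cycle. If blocking is mutual, we regard $G$ as undirected, and $\mathrm{ac}(G)$ is its number of independent sets.

**Theorem 2.** *In the graph model with strength $\beta\geq1$,*
$$\log\mathrm{ac}(G)\ \le\ C\ \le\ \Big(1+\frac{50}{\sqrt\beta}\Big)\log\mathrm{ac}(G). \tag{7}$$

For a fixed graph, convergence as $\beta\to\infty$ is to be expected. The point of (7) is that $\beta$ need not grow with the size or the degrees of the graph.

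**Corollary 1.** *For every $\epsilon>0$, it is NP-hard to approximate $C$ within a factor $m^{1-\epsilon}$ from the matrix $B$. This holds even when $r_i=1$, $c=0$, and $B$ is a symmetric $0$–$1$ matrix.*

Both statements are proved in Appendix E.

## IV. Multiple-Access System Model

We now give each molecule type its own transmitter. This is the DMDR scenario of [1] with blocking. The channel is still (1), and we take the concentration to be unlimited, so $c=0$. The total capacity is
$$C_{\rm MAC}=\sup_{P(x_1)\cdots P(x_m)}I(X;Y).$$
If the transmitters cooperate fully, the capacity is $C$. We call $C/C_{\rm MAC}$ the *cooperation gain*.

## V. Multiple-Access Total Capacity Analysis

### A. Total Capacity in the Graph Model

Call $v\in[0,1]^m$ *light* if the vertices of $G$ can be ordered so that
$$\sum_{j\to i,\ j\text{ before }i}v_j\le1\qquad\text{for all }i .$$
With $\varphi(t)=t\log(e/t)$, define
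$$\Phi(G)=\max_{v\text{ light}}\ \sum_i\varphi(v_i).$$
The quantity $\log\mathrm{ac}(G)$ is the largest entropy of a random acyclic set. The quantity $\Phi(G)$ is its mean-field counterpart: vertices are chosen independently, and conflicts are controlled only in expectation.

**Theorem 3.** *In the graph model with any strength $\beta\ge1$,*
$$\tfrac15\,\Phi(G)\le C_{\rm MAC}\le4\,\Phi(G).$$

The proof is in Appendix F. The lower bound uses on-off keying with a different amplitude for each transmitter.

### B. Cooperation Gain

**Theorem 4.** *Let $c=0$.*

*(a) There is a universal constant $K$ such that $C\le K\log(m+1)\,C_{\rm MAC}$ for all $m$, all blocking matrices and all colony sizes.*

*(b) In the graph model, let $G$ be a uniformly random undirected graph on $m$ vertices. With probability tending to one, $C=\Theta(\log^2m)$ and $C_{\rm MAC}=\Theta(\log m)$, uniformly in the strength $\beta\ge1$.*

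*Hence the largest cooperation gain with $m$ types is of order $\log m$.*

The proof is in Appendix G.

## VI. Examples

We write $g(t)=(1+t)\log(1+t)-t\log t$ for the largest entropy of a nonnegative integer variable with mean at most $t$. Since $\log(1+s)\le\sqrt s$, we have $g(t)\le2\sqrt t$.

### A. One-Way Blocking

Suppose that $c=0$ and $G$ is acyclic. After reordering, the matrix in Lemma 1(a) is triangular, so every $p\in[0,1)^m$ is realizable. Blocking then costs nothing, however strong it is.

### B. Uniform Blocking and the Number of Types

Divide $N$ receptors into $m$ colonies of size $r=\lfloor N/m\rfloor$. Let every off-diagonal $b_{ij}$ equal $b\le1$, let every $c_i$ equal $c_0$, and suppose that $\omega=b+c_0>0$.

For $y\in\mathcal L$, put $t_i=\omega y_i/r\le1$. There is $z>0$ with $(1+t_i)z_i>\sum_jt_jz_j$ for all $i$. Multiplying by $t_i/(1+t_i)$ and summing gives $\sum_it_i/(1+t_i)<1$, so $\sum_iy_i<2r/\omega$. Therefore
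$$\log|\mathcal L|\le m\,g\!\left(\frac{2N}{\omega m^2}\right)\le2\sqrt{2N/\omega}.$$
Conversely, $\{0,1\}^m\subseteq\mathcal L$ when $m\omega\le r$ and (2) holds.

Note that $g(t)/\sqrt t\to0$ as $t\to0$ and as $t\to\infty$. Thus, for fixed $b,c_0$ and large $N$, the best $m$ satisfying (2) and the resulting capacity are both of order $\sqrt{N/\omega}$. An interior optimum in $m$ was observed numerically in [1], without blocking.

### C. Complete Multipartite Blocking

In the graph model, let $G$ be complete multipartite with parts of size $s$. Then $\mathrm{ac}(G)=1+(m/s)(2^s-1)$.

If $s$ is of order $\log m$, then $C=\Theta(\log m)$. However, saturating one uniformly chosen part gives $\sum_iH(Y_i)=\Theta(\log^2m)$. So marginal entropies cannot prove Lemma 3.

Now let $s=2$ and let all nonzero ratios equal one. Choose two parts uniformly and send their four types at the same large concentration. In the limit, each of the four receptors is bound with probability $1/3$, so each chosen part appears in the output with probability $5/9$. An output that shows $k$ parts has probability at most $(4/m)^k$. Hence
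$$C\ge\tfrac{10}9\log(m/4)-4\log2,$$
while $\log\mathrm{ac}(G)=\log m+O(1)$. The factor in (7) therefore cannot be replaced by $1+o(1)$ at $\beta=1$.

## VII. Conclusion

Without environment noise, and with a pooled budget satisfying (2), the capacity under arbitrary blocking is determined up to universal constants by counting feasible occupancy patterns. In the graph model, cooperating transmitters achieve the full logarithmic count of acyclic sets, while independent transmitters achieve only the order of its mean-field counterpart. We have not determined the best constants. Matching bounds with environment noise or with separate peak constraints for the types also remain open.

## Appendix A: Proof of Lemma 1

We use standard facts about a nonnegative matrix $M$ [13, Ch. 8]. Its spectral radius is monotone in the entries. We have $\rho(M)<1$ if and only if $Mz<z$ for some $z>0$, and then $(I-M)^{-1}\ge0$. If $Mx\ge x$ for some nonzero $x\ge0$, then $\rho(M)\ge1$.

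(a) Let $P=\mathrm{diag}(p)$ and $M=I+B+\mathbf 1c^T$. Since $\rho(P(I+B))<1$, the vector $x=(I-P(I+B))^{-1}p$ is nonnegative. It satisfies $x_i=p_iz_i(x)$, so $p(x)=p$. If $c^Tx>1$, then $x\neq 0$ and
$$PMx=x+(c^Tx-1)p\ge x,$$
contradicting $\rho(PM)<1$. So $x$ is admissible.

Next, $M=\mathrm{diag}(1+c_i)+W$. If $p_i\le y_i/(2r_i)$ with $y\in\mathcal L$, then
$$PM\le\tfrac12I+\tfrac12\,\mathrm{diag}(y_i/r_i)\,W .$$
The right side has spectral radius less than one by (3).

(b) Since $\mathbb E[Y_j|X=x]=r_jx_j/z_j$,
$$\sum_ja_{ij}\,\mathbb E[Y_j|X=x]=\frac{(Wx)_i}{z_i}\le\frac{(Bx)_i+c^Tx}{z_i}\le1 .$$
The condition on $y$ says that $(W\mathrm{diag}(y_j/r_j)z)_i<z_i$ for $i\in\operatorname{supp}y$. So the principal submatrix on $\operatorname{supp}y$ has spectral radius less than one. All other columns are zero, and hence $y\in\mathcal L$. ∎

## Appendix B: Proof of Lemma 2

Put $\Lambda=\log|\mathcal L|$ and $n=\mathbb E|\operatorname{supp}Z|$. For $R\subseteq\{1,\dots,m\}$, define the load on $i$ and the pruned vector $Z^R$ by
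$$\ell_i(R)=\sum_{j\in R}a_{ij}(X)Z_j,\qquad Z^R_i=Z_i\,\mathbf 1\{i\in R,\ \ell_i(R)<1\}.$$
By condition 2, $Z^R\in\mathcal L$. The load $\ell_i(R)$ involves neither $Z_i$ nor whether $i\in R$.

An *$\varepsilon$-sample* is a random set $R$, independent of $(X,Z)$, that contains each index independently with probability $\varepsilon$. For such a set, condition 1 and Markov's inequality give
$$\Pr\{\ell_i(R)\ge1\mid X,Z_i\}\le\theta\varepsilon. \tag{8}$$

**Step 1: The first inequality.** Since $\mathcal L$ is down-closed, it contains the whole box below $Z^R$. Thus $\sum_i\log(1+Z_i^R)\le\Lambda$. For a $\frac12$-sample, (8) shows that, given $(X,Z_i)$, coordinate $i$ is kept with probability at least $\frac14$. This proves the first inequality in (5). In particular,
$$n\le4\Lambda/\log2. \tag{9}$$

**Step 2: Prediction from one sample.** For a fixed set $R$ and every $i$, let
$$q_i^R(t)=\Pr\{Z_i=t\mid Z_j,\ j\in R,\ j<i\}.$$
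Put
$$w_i^R=-\log q_i^R(Z_i),\qquad u_i^R=1-q_i^R(0),\qquad D_i^R=\{Z_i\ne0,\ \ell_i(R)\ge1\}.$$
Note that $\mathbb Eu_i^R=\Pr\{Z_i\ne0\}$. We claim that for an $\varepsilon$-sample $R$,
$$\sum_i\mathbb E\big[w_i^R\,\mathbf 1\{(D_i^R)^c\}\big]\le\frac\Lambda\varepsilon+n\,g(\theta\varepsilon). \tag{10}$$

Fix $\eta\in(0,1)$. For $y\in\mathcal L$ and $i\in R$, define, with $0/0=0$,
$$f_i^y=\begin{cases}\mathbf 1\{Z_i=y_i\}/q_i^R(y_i),&y_i\ne0,\\ \eta,&y_i=0,\ Z_i\ne0,\\ (1-\eta u_i^R)/q_i^R(0),&y_i=0,\ Z_i=0.\end{cases}$$
Given $R$ and the earlier coordinates in $R$, each factor has mean at most one. Therefore
$$\mathbb E\sum_{y\in\mathcal L}\prod_{i\in R}f_i^y\le|\mathcal L|.$$
Keeping only the term $y=Z^R$ and applying Jensen's inequality gives $\mathbb E\sum_{i\in R}\log f_i^{Z^R}\le\Lambda$.

By concavity, $\log(1-\eta u)\ge u\log(1-\eta)$ for $u\in[0,1]$. So in each of the three cases,
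$$\log f_i^{Z^R}\ge w_i^R\,\mathbf 1\{(D_i^R)^c\}-\mathbf 1\{D_i^R\}\log\frac1\eta-u_i^R\log\frac1{1-\eta}.$$
The right side is independent of the event $\{i\in R\}$, which has probability $\varepsilon$. By (8), $\Pr\{D_i^R\}\le\theta\varepsilon\Pr\{Z_i\ne0\}$. Hence the left side of (10) is at most
$$\frac\Lambda\varepsilon+n\Big(\theta\varepsilon\log\frac1\eta+\log\frac1{1-\eta}\Big).$$
The choice $\eta=\theta\varepsilon/(1+\theta\varepsilon)$ proves (10).

**Step 3: Mixing disjoint samples.** Let $\tau=\sqrt\theta$, and put
$$\varepsilon_1=1-\tau/2,\qquad\varepsilon_k=\tau2^{-k}\quad(k\ge2).$$
These numbers sum to one. Independently of each other and of $(X,Z)$, give each index the label $k$ with probability $\varepsilon_k$. The set $R_k$ of indices with label $k$ is an $\varepsilon_k$-sample. We abbreviate the superscript $R_k$ to $k$.

The distribution $\hat q_i=\sum_k\varepsilon_kq_i^k$ is determined by the labels and $Z_1,\dots,Z_{i-1}$. Thus
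$$H(Z)\le\sum_i\mathbb E[-\log\hat q_i(Z_i)].$$

Let $k_i$ be the least $k$ with $\ell_i(R_k)<1$. It exists because $R_k$ is eventually empty. If $Z_i\ne0$, we use
$$-\log\hat q_i(Z_i)\le w_i^{k_i}+\log(1/\varepsilon_{k_i}). \tag{11}$$
If $Z_i=0$, convexity gives
$$-\log\hat q_i(0)\le w_i^1+\sum_{k\ge2}\varepsilon_kw_i^k. \tag{12}$$
Since $-q\log q\le1-q$, we have $\mathbb E[w_i^k\mathbf 1\{Z_i=0\}]\le\Pr\{Z_i\ne0\}$. So the last sum in (12) contributes at most $(1-\varepsilon_1)n$ in total. The terms containing $w_i^1$ in (11) and (12) add up to $w_i^1\mathbf 1\{(D_i^1)^c\}$.

Now fix $k\ge2$, and let $\mathcal G$ be generated by $X$, $Z_i$, $R_k$ and $(Z_j)_{j\in R_k}$. Both $w_i^k$ and $D_i^k$ are $\mathcal G$-measurable. Also,
$$\mathbf 1\{k_i\ge k\}\le\prod_{l<k}\ell_i(R_l).$$
When this product is expanded, only tuples of distinct indices outside $R_k\cup\{i\}$ contribute. Given $\mathcal G$, these indices have independent labels, equal to $l$ with probability $\varepsilon_l/(1-\varepsilon_k)$. Their coordinates are independent of the labels and of each other, with the same laws as given $X$. Condition 1 therefore yields
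$$\Pr\{k_i\ge k\mid\mathcal G\}\le\pi_k:=\prod_{l<k}\frac{\theta\varepsilon_l}{1-\varepsilon_k}.$$
The event $\{k_i=k\}$ excludes $D_i^k$. Consequently,
$$\mathbb E\big[w_i^k\mathbf 1\{Z_i\ne0,k_i=k\}\big]\le\pi_k\,\mathbb E\big[w_i^k\mathbf 1\{(D_i^k)^c\}\big],$$
and $\Pr\{Z_i\ne0,k_i=k\}\le\pi_k\Pr\{Z_i\ne0\}$. With $\pi_1=1$, inequality (10) now gives
$$H(Z)\le(1-\varepsilon_1)n+\sum_{k\ge1}\pi_k\Big(\frac\Lambda{\varepsilon_k}+n\,g(\theta\varepsilon_k)+n\log\frac1{\varepsilon_k}\Big). \tag{13}$$

**Step 4: The constants.** For $k\ge2$ we have $\varepsilon_k\le\frac14$ and $(1-\varepsilon_k)^{k-1}\ge1-(k-1)\varepsilon_k\ge\varepsilon_1$. Hence $\pi_k\le\tau^24^{2-k}$. Also, $1/\varepsilon_1\le1+\tau$. The coefficient of $\Lambda$ in (13) is therefore at most
$$1+\tau+\tau\sum_{k\ge2}4^{2-k}2^k=1+9\tau.$$
Using $g(t)\le2\sqrt t$ and $\tau(1+\log(1/\tau))\le1$, the coefficient of $n$ is at most
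$$\frac\tau2+2\tau+\tau+\tau^2\sum_{k\ge2}4^{2-k}\Big(1+\log\frac1\tau+k\log2\Big)\le\tau\Big(\frac72+\frac43+\frac{28}9\log2\Big)\le7\tau .$$
By (9), $H(Z)\le(1+9\tau+28\tau/\log2)\Lambda\le(1+50\tau)\Lambda$. ∎

## Appendix C: Proof of Lemma 3

Let $Z_i=\min(Y_i,\bar y_i)$. By Lemma 1(b), Lemma 2 applies with $\theta=1$. So $H(Z)\le51\log|\mathcal L|$.

If $Z_i<\bar y_i$, then $Y_i=Z_i$. Otherwise, list the receptors of colony $i$ in a fixed order. The excess $Y_i-\bar y_i$ counts the bound receptors after the $\bar y_i$-th bound one. Given $X$ and $Z_i=\bar y_i$, its mean is at most
$$r_ip_i(X)\le \frac{r_i}{1+c_i}<\bar y_i+1.$$
It follows that $H(Y_i\mid Z_i=\bar y_i)\le g(\bar y_i+1)\le3\log(1+\bar y_i)$. The last step holds for $\bar y_i=1$ because $g(2)<1.91$, and for $\bar y_i\geq2$ because $g(t)\le1+\log(1+t)$.

By the first inequality in (5),
$$H(Y|Z)\le\sum_iH(Y_i|Z_i)\le3\,\mathbb E\sum_i\log(1+Z_i)\le12\log|\mathcal L|.$$
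Adding the two bounds proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We use a Z-channel estimate. Let $U\in\{0,1\}$ with $\Pr\{U=1\}=u$. Suppose that an output $O$ is zero when $U=0$, and is nonzero with probability at least $\sigma$ when $U=1$. A nonzero output identifies $U$, so
$$I(U;O)=\mathbb E\,D(P_{U|O}\|P_U)\ge\sigma u\log(1/u). \tag{14}$$

*Type signaling.* Let $U$ be uniform on $\mathcal F$, and realize $p_i=U_i/(2r_i)$ by Lemma 1(a). Then (14) applies to each colony with $\sigma=1-e^{-1/2}>\frac13$. Since $\mathcal F$ is down-closed, $\Pr\{U_i=1|U_1,\dots,U_{i-1}\}\le\frac12$. For $u\le\frac12$, the term $u\log(1/u)$ is at least half the binary entropy of $u$. Hence
$$I(U;Y)\ge\sum_iI(U_i;Y_i|U_1,\dots,U_{i-1})\ge\frac\sigma2H(U)\ge\frac16\log|\mathcal F|.$$

*Level signaling.* Let $y$ attain $V$. By Lemma 1(a), the means $\lambda_i=r_ip_i$ can be chosen independently in $[0,y_i/2]$, and then the informations of the colonies add. It suffices to obtain $\frac1{10}\log(1+y_i)$ from colony $i$.

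If $1\le y_i\le35$, use the two endpoints, the upper one with probability $1/e$. By (14), the information is at least $(1-e^{-y_i/2})/e$. On the ranges $1$–$3$, $4$–$7$ and $8$–$35$, this exceeds $0.144$, $0.318$ and $0.361$, respectively. On the same ranges, $\frac1{10}\log(1+y_i)$ is below $0.139$, $0.208$ and $0.359$.

If $y_i\ge36$, take $\lambda_i$ uniform on $[0,y_i/2]$. Then $\mathbb E(Y_i-\lambda_i)^2\le y_i/4$. The Gaussian bound on conditional differential entropy gives
$$I(\lambda_i;Y_i)\ge\frac12\log\frac{y_i}{2\pi e}\ge\frac1{10}\log(1+y_i).$$
The last inequality holds at $y_i=36$, and the difference of its two sides increases with $y_i$.

*Counting.* The support of a feasible pattern belongs to $\mathcal F$. Each $y\in\mathcal L$ satisfies $1\le e^{2V}\prod_i(1+y_i)^{-2}$. So the number of feasible patterns with a given support $S$ is at most
$$e^{2V}\Big(\sum_{t\ge1}(1+t)^{-2}\Big)^{|S|}\le e^{2V}.$$
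This proves (6). ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

In the graph model, a principal submatrix of $B/\beta$ is nilpotent if its index set is acyclic. Otherwise its spectral radius is at least one. The same holds for $B$, so $|\mathcal L|=\mathrm{ac}(G)$.

Apply Lemma 2 to $Z=Y$ with $a_{ij}=b_{ij}z_j/(\beta z_i)$. Condition 1 holds with $\theta=1/\beta$ by Lemma 1(b). As in Appendix A, the hypothesis of condition 2 makes the spectral radius of $B/\beta$ on $\operatorname{supp}y$ less than one. So this support is acyclic, and condition 2 holds. This proves the upper bound.

For an acyclic set $S$, choose positive integers $d_i$, $i\in S$, with $d_j<d_i$ for every arc $j\to i$ inside $S$. Send $x_i=t^{d_i}$ for $i\in S$ and $x_i=0$ otherwise. As $t\to\infty$, the output converges to the indicator of $S$. A uniform choice of $S$ then gives $C\ge\log\mathrm{ac}(G)$.

For the corollary, let $G$ be undirected with independence number $\alpha$. Then $2^\alpha\le\mathrm{ac}(G)\le(m+1)^\alpha$, so
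$$\alpha\log2\le C\le51\,\alpha\log(m+1).$$
For every $\epsilon'>0$, it is NP-hard to approximate $\alpha$ within $m^{1-\epsilon'}$ [14]. Taking $\epsilon'=\epsilon/2$ proves the claim. ∎

## Appendix F: Proof of Theorem 3

*Lower bound.* Let $v$ attain $\Phi(G)$, and number the vertices in an order witnessing that $v$ is light. Transmitter $i$ sends $t^{m+1-i}$ with probability $v_i/e$, and sends zero otherwise.

As $t\to\infty$, the channel becomes deterministic: $Y_i=1$ exactly when $i$ is on and no earlier blocker of $i$ is on. A union bound gives $\Pr\{Y_i=1\}\ge(1-1/e)v_i/e$. Also, $\Pr\{Y=y\}\le\prod_{i\in\operatorname{supp}y}(v_i/e)$. Thus
$$C_{\rm MAC}\ge H(Y)\ge\sum_i\Pr\{Y_i=1\}\log\frac e{v_i}\ge\frac{1-1/e}{e}\,\Phi(G)\ge\frac15\Phi(G).$$

*Upper bound.* Let the inputs be independent. Put $T_i=E_i/X_i\in(0,\infty]$, where the $E_i$ are independent unit exponential variables, independent of $X$. The $T_i$ are independent, and their distribution functions $F_i$ are continuous on $[0,\infty)$. We write $F_i(\infty)$ for the limit at infinity.

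Every nonzero blocking ratio is at least one. So $p_i(X)$ is at most the conditional probability that $T_i$ is finite and smaller than every $T_j$ with $j\to i$. With $\Gamma_i(t)=\sum_{j\to i}F_j(t)$, this gives
$$\Pr\{Y_i=1\}\le\int_0^\infty\prod_{j\to i}(1-F_j(t))\,dF_i(t)\le\int_0^\infty e^{-\Gamma_i(t)}\,dF_i(t).$$
For each integer $k\ge1$, define
$$t_i^k=\sup\{t\geq0:\Gamma_i(t)\le k\},\qquad v_i^k=F_i(t_i^k)/k .$$
Splitting the integral according to the value of $\Gamma_i(t)$ yields
$$\Pr\{Y_i=1\}\le\sum_{k\ge1}ke^{1-k}v_i^k .$$

Each vector $v^k$ is light. Indeed, order the vertices by increasing $t_i^k$. The earlier blockers of $i$ then have total weight at most $\Gamma_i(t_i^k)/k\le1$.

Extend $\varphi$ by the value one beyond $t=1$. It is nondecreasing, concave and subadditive, and it dominates the binary entropy. It also satisfies $\varphi(st)\le\varphi(s)\varphi(t)$ for $s,t\in[0,1]$. Therefore
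$$I(X;Y)\le\sum_iH(Y_i)\le\Phi(G)\sum_{k\ge1}\varphi(ke^{1-k})\le4\Phi(G),$$
since the last series sums to less than $3.91$. ∎

## Appendix G: Proof of Theorem 4

**(a)** Let $y$ attain $V$, and let $s=|\operatorname{supp}y|$. Silence the other transmitters and restrict all vectors and matrices to $\operatorname{supp}y$. The binding odds are
$$o_i(x)=\frac{p_i(x)}{1-p_i(x)}=\frac{x_i}{1+(Bx)_i}.$$
Put $d_i=y_i/(4r_i)\le\frac14$. Since $W=B$, we have $\rho(\mathrm{diag}(d)B)<\frac14$. The positive vector $x^*=(I-\mathrm{diag}(d)B)^{-1}d$ satisfies $o(x^*)=d$. We use two independent input distributions.

First, let $X_i=x_i^*$ with probability $1/e$, and $X_i=0$ otherwise. When $i$ is on, $o_i\ge d_i\geq1/(4r_i)$, so $\Pr\{Y_i=0|X\}=(1+o_i)^{-r_i}\le\frac45$. By independence and (14),
$$C_{\rm MAC}\ge\sum_iI(X_i;Y_i)\ge\frac s{5e}\ge\frac s{14}. \tag{15}$$

Second, let $\log X_i$ be uniform on $[\log(x_i^*/2),\log x_i^*]$. Then $d_i/2\le o_i\le2d_i$, and so $\rho(\mathrm{diag}(o)B)<\frac12$. The map $x\mapsto o$ is injective on this box, because $x=(I-\mathrm{diag}(o)B)^{-1}o$.

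The Jacobian of $\log x\mapsto\log o$ has entries $\delta_{ij}-x_i^{-1}o_ib_{ij}x_j$. It is similar to $I-\mathrm{diag}(o)B$, so its determinant has modulus at least $2^{-s}$. The means $\lambda_i=r_io_i/(1+o_i)$ satisfy
$$\frac{d\lambda_i}{d\log o_i}=\frac{r_io_i}{(1+o_i)^2}\ge\frac{y_i}{18},\qquad\mathbb E(Y_i-\lambda_i)^2\le\mathbb E\lambda_i\le\frac{y_i}2 .$$
A change of variables and the Gaussian entropy bound give, with $h$ denoting differential entropy,
$$C_{\rm MAC}\ge h(\lambda)-h(\lambda|Y)\ge\sum_i\Big(\log\frac{y_i\log2}{36}-\frac12\log(\pi ey_i)\Big)\ge\frac V2-6s .$$
Together with (15), this shows that $V\le170\,C_{\rm MAC}$.

Every member of $\mathcal F$ has at most $V/\log2$ nonzero coordinates. Hence $\log|\mathcal F|\le V\log_2(m+1)$. By Theorem 1 and (6),
$$C\le63\big(2+\log_2(m+1)\big)V,$$
which proves (a).

**(b)** Put $k_0=\lceil40\log m\rceil$ and $k_1=\lfloor\frac12\log_2m\rfloor$. With probability tending to one, $G$ has the following two properties.

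1. Every set of $k\ge k_0$ vertices spans at least $k^2/10$ edges. By Hoeffding's inequality, a given set fails with probability at most $e^{-k(k-1)/16}$, and there are at most $m^k$ such sets.
2. Every set of at most $k_1$ vertices has at least $\sqrt m/4$ common non-neighbors outside it. By the Chernoff bound, a given set fails with probability at most $e^{-\sqrt m/16}$, and there are at most $(m+1)^{k_1}$ such sets.

These properties give
$$\frac{(\sqrt m/4)^{k_1}}{k_1!}\le\mathrm{ac}(G)\le(m+1)^{k_0}.$$
By Theorem 2, $C=\Theta(\log^2m)$.

It remains to estimate $\Phi(G)$. The constant vector $1/m$ is light, so $\Phi(G)\ge\log m$. For the converse, let $v$ be light and let $\xi$ be its $k_0$-th largest entry. If $\xi=0$, then $\sum_i\varphi(v_i)\le k_0$. Otherwise, put $v_i'=\min(v_i,\xi)$ and $\mu=\sum_iv_i'$. Charging each edge to its later endpoint gives
$$\sum_{\{i,j\}\in E(G)}v_i'v_j'\le\mu .$$

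Form a random set $T$ by including each $i$ independently with probability $v_i'/\xi$. It always has at least $k_0$ elements. Writing $e(T)$ for its number of edges, property 1 gives
$$\frac\mu{\xi^2}\ge\mathbb E\,e(T)\ge\frac{\mathbb E|T|^2}{10}\ge\frac{\mu^2}{10\,\xi^2}.$$
Thus $\mu\le10$. The vectors $v$ and $v'$ differ in fewer than $k_0$ places, so concavity yields
$$\sum_i\varphi(v_i)\le k_0+m\,\varphi(10/m)=O(\log m).$$
Hence $\Phi(G)=\Theta(\log m)$, and Theorem 3 gives $C_{\rm MAC}=\Theta(\log m)$. ∎
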